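# From Integrality Gaps to Causal Responsibility: Optimal Approximation for Prime Queries with Self-Joins under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responsibility of a tuple for a query answer is determined by a hitting-set problem, so it can be estimated by linear programming. We prove that this estimate has the best ratio achievable in polynomial time for all *prime* unions of conjunctive queries, assuming Unique Games hardness and P ≠ NP. Roughly, a query is prime if gluing copies of it in a tree-like way creates no new matches. Self-joins are allowed. Queries have no constants, all predicates have the same arity, and no tuple repeats a constant. The result also covers the distance to a cardinality repair.

Under the same complexity assumptions, we determine the approximability of deleting the fewest edges of a graph to destroy all copies of a fixed graph $H$, when $H$ is a complete graph or an odd cycle, and for almost every $H$. The optimal ratio is the size of a maximum cut of $H$.

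## 1 Introduction

Meliou et al. [20] rank the causes of a query answer by *responsibility*. A tuple has high responsibility if few other tuples must be deleted before the answer depends on it. Salimi and Bertossi [23] related this quantity to database repairs and to hitting sets of bounded rank. Their representation lemma encodes vertex cover into responsibility for one specially chosen query. They also proposed approximating responsibility with algorithms for hypergraph vertex cover.

This proposal raises a question for every fixed query: does treating responsibility as a hitting-set problem lose anything? The hypergraphs produced by a query are special. Tuples share constants, and once the tuples are chosen, the joins dictate the hyperedges. An algorithm might exploit this structure. The same structure obstructs hardness proofs, because tuples inserted for different hyperedges join to form unintended ones.

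We answer the question for *prime* queries, defined in Section 3. Throughout, queries are constant-free and their predicates have a common arity $r\ge2$. All complexity results concern data complexity. Hardness results assume the Unique Games statement (UG) of Section 2, for which a proof has recently been announced [22].

1. For every prime union of conjunctive queries, on instances whose tuples repeat no constant, the optimal approximation ratio for responsibility is the integrality gap of the hitting-set linear program. The same holds for the highest responsibility and for the distance to a cardinality repair (Theorem 11).

2. For prime queries over one binary predicate, this ratio lies between the maximum directed cut and the maximum cut of the query (Theorem 12). It is $\lfloor k^2/4\rfloor$ for the transitive tournament on $k\ge3$ variables. For every odd $m\ge3$, it is $m-1$ for some query with $m$ atoms.

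3. If $H$ is a complete graph on at least three vertices or an odd cycle, and for almost every graph $H$, the optimal ratio for $H$-free edge deletion is $\mathrm{maxcut}(H)$ (Corollary 13).

4. These results rest on an unconditional representation theorem. For a prime query, any finite list of labelled matches can be realized in a database with no unintended matches and almost no change in the cost of hitting them (Theorem 6).

Earlier work on responsibility and on the related notion of resilience mostly concerns exact computation [1, 2, 7, 20]. Makhija and Gatterbauer [19] study the linear programming approach and obtain ratio $m$ for queries with $m$ atoms. Without self-joins, Lovász's theorem on partite hypergraphs gives $m/2$ [18]. Item 2 shows that self-joins can almost double this ratio.

Kumar et al. [17] proved that linear programming is optimal under UG for strict monotone constraint problems. Their reduction places constraints freely, which joins do not permit. For edge deletion, Kortsarz, Langberg and Nutov [15] gave ratio $k-1$ for odd $k$-cycles and matching hardness for triangles. Guruswami and Lee [9] nearly settled vertex deletion for 2-connected patterns and asked for tight results on edges. For $K_k$, the upper bound is $\lfloor k^2/4\rfloor$ [10, 16, 24]. Guruswami and Sandeep [10] note hardness $k-O(1)$ and ask whether ratio $o(k^2)$ is possible. Item 3 shows that the upper bound is exactly optimal.

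Our construction is a density version of the partite construction of Nešetřil and Rödl [21], iterated as in Hubička and Nešetřil [12]. Its analysis uses weak regularity [3]. The use of biased long codes follows Dinur and Safra [5] and Khot and Regev [14].

Section 2 fixes notation and Section 3 introduces prime queries. Section 4 presents the representation theorem, and Section 5 the approximation results. Section 6 discusses their limits. Longer proofs are in the appendix.

## 2 Preliminaries

A query $\mathcal Q$ is a finite union of boolean conjunctive queries without constants or built-ins. We identify each disjunct with its set of atoms, viewed as an instance. A *match* in an instance $D$ is a homomorphism from a disjunct to $D$, and its image is a *witness*.

An instance is *loop-free* if no tuple repeats a constant. It is *simple* if, in addition, no two tuples have the same set of constants.

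**Causality and responsibility.** An instance is split as $D=D^n\cup D^x$ into endogenous and exogenous tuples. A *contingency set* for $t\in D^n$ is a set $\Gamma\subseteq D^n$ with $D\setminus\Gamma\models\mathcal Q$ and $D\setminus(\Gamma\cup\{t\})\not\models\mathcal Q$. The *responsibility* $\rho(t)$ is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and $0$ if none exists.

**Repairs and hitting sets.** Let $\mathrm{res}(D)$ be the least size of a subset of $D^n$ meeting every witness, or $\infty$ if there is none. If $D\models\mathcal Q$, the highest responsibility is $1/\mathrm{res}(D)$. If $D^x=\emptyset$, then $\mathrm{res}(D)$ is the distance to a cardinality repair for the denial constraints $\neg\mathcal Q$ [23].

Let $\mathrm{res}^*(D)$ be the minimum of $\sum_t\omega(t)$ over all $\omega:D\to[0,1]$ that vanish on $D^x$ and sum to at least $1$ on every witness. The *integrality gap* of $\mathcal Q$ is
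$$\gamma(\mathcal Q)=\sup\{\mathrm{res}(D)/\mathrm{res}^*(D): D\text{ loop-free},\ 0<\mathrm{res}(D)<\infty\}.$$
An algorithm *approximates* a quantity within $c$ if its output is always on the same side of the true value and within a factor $c$ of it.

**Proposition 1.** *On loop-free instances, $\mathrm{res}(D)$ and $\rho(t)$ can be approximated within $\gamma(\mathcal Q)$ in polynomial time.*

For $\mathrm{res}$, solve the linear program. For $\rho(t)$, consider each witness $W\ni t$, and form $D_W$ by deleting $t$ and making the rest of $W$ exogenous. A smallest contingency set has size $\min_W\mathrm{res}(D_W)$, which we estimate by $\min_W\mathrm{res}^*(D_W)$.

**Unique Games.** A *unique game* is a bipartite graph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. An assignment $L:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(L(u))=L(v)$. The *value* is the largest fraction of edges that can be satisfied.

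> **(UG)** For every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

This is Khot's conjecture [13] and the main theorem of the preprint [22]. We take the graph to be simple and biregular. This standard normalization follows by applying expander degree reduction [4] to each side.

## 3 Prime Queries

**Definition 2.** A copy of a disjunct of $\mathcal Q$ is an *amalgam*, with itself as its only *piece*. Suppose two amalgams share fewer than $r$ constants, or share exactly the constants of a common tuple. Then their union is an amalgam, whose pieces are the pieces of both.

The query $\mathcal Q$ is *prime* if:

- (i) every disjunct is simple and has no variable that occurs in all its atoms;
- (ii) every match in an amalgam is an isomorphism onto a piece.

Under (i), all amalgams are simple. The disjuncts of a prime query are connected, since otherwise their components could be sent to different pieces of a disjoint union.

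The *Gaifman graph* of a disjunct joins two variables when they occur in a common atom.

**Proposition 3.** *Suppose $\mathcal Q$ satisfies (i) and every homomorphism between its disjuncts, including from a disjunct to itself, is an isomorphism. Then $\mathcal Q$ is prime in each of these cases:*

- *(a) no Gaifman graph of a disjunct is disconnected after deleting an $r$-colourable, possibly empty, set of vertices;*
- *(b) $r=2$ and all disjuncts are orientations of a $k$-cycle, for one odd $k\ge3$;*
- *(c) $r=2$ and $\mathcal Q$ is a directed $k$-cycle, $k\ge3$.*

**Example 4.** Every tournament on at least three variables is prime by (a), whatever predicates its arcs carry.

For an undirected graph $H$, let $\mathcal Q_H$ be the union of all orientations of $H$ over one binary predicate. It is prime when $H$ is a complete graph on at least three vertices or an odd cycle. It is also prime for almost every $H$. Indeed, with probability tending to one, a random graph on $k$ vertices has no nontrivial endomorphism [11], has connectivity linear in $k$, and has no induced bipartite subgraph on more than $O(\log k)$ vertices. ∎

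## 4 Databases From Hitting-Set Problems

A blueprint lists the matches that we want a database to contain.

**Definition 5.** A *blueprint* for $\mathcal Q$ consists of finite sets of *sorts*, *labels* and *patterns*.

- A label specifies a predicate and a sequence of $r$ distinct sorts. The set of these sorts is its *scope*.
- A pattern is a disjunct whose variables carry distinct sorts and whose atoms carry labels agreeing with their predicates and sorts.

An instance *over* the blueprint is a simple instance, possibly with isolated constants, with a sort on each constant and an agreeing label on each tuple. We write $G[a]$ for the tuples of $G$ with label $a$. An *occurrence* of a pattern is a match that preserves sorts and labels.

The patterns form a hitting-set problem on the labels. The next theorem realizes this problem in a database and decodes sets of tuples back into sets of labels.

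**Theorem 6 (representation).** *Let $\mathcal Q$ be prime and $\varepsilon>0$. Take a blueprint in which every sort and label appears in a pattern. There are a finite instance $G$ over it, rational probability distributions $\nu_a$ with full support on $G[a]$, and jointly distributed random functions $\Phi_a:2^{G[a]}\to\{0,1\}$ such that:*

- *(a) every match in $G$ is an occurrence of a pattern, up to an isomorphism of disjuncts;*
- *(b) $\Pr[\Phi_a(Z)=1]\le\nu_a(Z)+\varepsilon$ for all $Z\subseteq G[a]$;*
- *(c) if a pattern has labels $a_1,\dots,a_k$, and sets $Z_i\subseteq G[a_i]$ together meet all its occurrences, then $\Pr[\Phi_{a_i}(Z_i)=0\text{ for all }i]\le\varepsilon$.*

The function $\Phi_a$ sees only tuples with label $a$. This lets one fixed $G$ serve every part of a large reduction.

### 4.1 Hosts

The basic component is a randomly marked complete $r$-partite hypergraph, which we call a *host*. For a function $f$, write $f^{(1)}=f$ and $f^{(0)}=1-f$.

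**Lemma 7.** *Let $\mathcal L$ be a finite set, $K\ge1$ and $\varepsilon>0$. There are a finite set $X$ and a surjective marking $\lambda:X^r\to\mathcal L\cup\{\bot\}$ with the following property. For every $a\in\mathcal L$ and $Z\subseteq\lambda^{-1}(a)$ there is $f:X^r\to[0,1]$ satisfying (1) and (2).*

*(1) $\mathbb E f\le |Z|/|\lambda^{-1}(a)|+\varepsilon$.*

*(2) Put $b(x)=1_Z(x)$ when $\lambda(x)=a$. For all other $x$, let $b(x)$ be independent bits with means $f(x)$. Take disjoint nonempty sets $Y_1,\dots,Y_r$ of size at most $K$, and any marking of $Y=\prod_iY_i$. Call $\varphi:\bigcup_iY_i\to X$ an embedding if it preserves marks and is injective on each $Y_i$. Then embeddings exist, and*
$$\Big|\mathop{\mathbb E}_{\varphi\text{ embedding}}\psi(\varphi)\Pr[b\circ\varphi=\beta]-\mathop{\mathbb E}_{\varphi\text{ arbitrary}}\psi(\varphi)\prod_{y\in Y}f^{(\beta_y)}(\varphi y)\Big|\le\varepsilon$$
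*for every $\beta\in\{0,1\}^Y$ and every product $\psi$ of $[0,1]$-valued functions of $\varphi$, each of which ignores some $Y_i$.*

We fix one such $f$ for each pair $(a,Z)$.

### 4.2 One round of gluing

Let $e_1,\dots,e_s$ be the scopes of a blueprint. A *position* of scope $e$ in an instance is a choice of one constant of each sort in $e$. Its *mark* is the label of the tuple on these constants, or $\bot$ if there is none.

The instance $B_0$ consists of $N_0$ disjoint copies of each pattern and one isolated *reference constant* of each sort. We obtain $B_i$ from $B_{i-1}$ as follows.

1. Take a host for the labels of scope $e_i$, with a separate copy of $X$ for each sort in $e_i$. Place tuples on it according to its marks.
2. For every embedding $\varphi$ of the positions of scope $e_i$ of $B_{i-1}$, attach $N_i$ copies of $B_{i-1}$. Constants with sorts in $e_i$ are identified with host constants through $\varphi$. All other constants are fresh in each copy.

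Every tuple of a scope other than $e_i$ contains a fresh constant. Hence $B_i$ is simple, and each attached copy is an induced subinstance.

**Lemma 8.** *For every blueprint and $\varepsilon>0$, the hosts and the numbers $N_i$ can be chosen so that $B_s$ satisfies (b) and (c) of Theorem 6, with each $\nu_a$ uniform.*

One round may leave unintended matches. To remove them, the proof of Theorem 6 repeats the construction, using the previous output as the blueprint.

### 4.3 Removing weights

**Lemma 9.** *Let $D\to G$ be a homomorphism of simple instances. Give each tuple of $D$ over $g\in G$ a weight $W(g)>0$. Let $N_g$ be positive integers with $N_gW(g)=C$ for all $g$, and put $M=C^{-1}\prod_gN_g$.*

*There is a simple instance $D'$, with all tuples endogenous, and a homomorphism $D'\to D$ under which each tuple over $g$ has $MW(g)$ preimages. Moreover, $\mathrm{res}(D')$ is $M$ times the least weight of a set meeting all witnesses of $D$. For fixed $G$, the construction takes time polynomial in $|D|$ and $\max_gN_g$.*

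## 5 Approximation Results

We first show that an integrality gap gives hardness even when it involves only selected matches.

A *template* consists of a loop-free instance $D_0$, positive rational weights $w$, a nonempty set $\mathcal M$ of matches, and a rational function $\omega:D_0\to[0,1]$. We require $\sum_{A\in F}\omega(h(A))\ge1$ for every $h:F\to D_0$ in $\mathcal M$. Let $\mathrm{opt}$ be the least weight of a set meeting the images of all matches in $\mathcal M$, and let $\mathrm{frac}=\sum_tw(t)\omega(t)$.

**Theorem 10.** *For every template of a prime query $\mathcal Q$, we have $\mathrm{opt}/\mathrm{frac}\le\gamma(\mathcal Q)$. Assuming UG, for every $1\le c<\mathrm{opt}/\mathrm{frac}$ it is NP-hard to approximate $\mathrm{res}$ within $c$. Hardness holds on simple instances in which all tuples are endogenous and all matches are injective.*

**Theorem 11.** *Let $\mathcal Q$ be prime. On loop-free instances, the following can be approximated within $\gamma(\mathcal Q)$ in polynomial time:*

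- *the responsibility of a given tuple;*
- *the highest responsibility;*
- *the distance to a cardinality repair.*

*Assuming UG, approximating any of them within a constant $1\le c<\gamma(\mathcal Q)$ is NP-hard, even without exogenous tuples.*

The upper bounds are Proposition 1. For hardness, take an instance with gap above $c$. Give weight $1$ to its endogenous tuples and weight $|D|$ to the others. With all matches selected and an optimal fractional solution, this is a template with the same gap. Theorem 10 now covers the last two quantities.

For the first, add to a hard instance $D'$ a disjoint copy of a disjunct, and let $t$ be one of its tuples. By primality, this copy is the only new witness. Hence $\rho(t)=1/(1+\mathrm{res}(D'))$. Replacing $D'$ by many disjoint copies makes the additive $1$ negligible.

### 5.1 Graph queries

Suppose $\mathcal Q$ uses one binary predicate $E$. Let $\mathrm{maxcut}(\mathcal Q)$ be the largest number of atoms crossing a bipartition of the variables of a disjunct. Let $\mathrm{dicut}(\mathcal Q)$ be the largest number crossing it in one direction.

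**Theorem 12.** *If such a query is prime, then $\mathrm{dicut}(\mathcal Q)\le\gamma(\mathcal Q)\le\mathrm{maxcut}(\mathcal Q)$. On arbitrary instances, contingency sets within a factor $\mathrm{maxcut}(\mathcal Q)$ of the smallest can be found in polynomial time.*

The two bounds coincide in several cases:

- For $\bigwedge_{1\le i<j\le k}E(x_i,x_j)$, both are $\lfloor k^2/4\rfloor$.
- For an odd $m$-cycle whose first $m-1$ arcs alternate in direction, both are $m-1$.
- For $\mathcal Q_H$, both are $\mathrm{maxcut}(H)$.

### 5.2 Consequences for edge deletion

**Corollary 13.** *Let $\mathcal Q_H$ be prime, as it is for the graphs of Example 4. Deleting the fewest edges of a simple unweighted graph to destroy all subgraphs isomorphic to $H$ can be approximated within $\mathrm{maxcut}(H)$. Assuming UG, every smaller constant ratio is NP-hard.*

The rounding in the proof of Theorem 12 applies unchanged to the linear program over subgraph copies. Conversely, the hard instances of Theorem 10 are orientations of simple graphs, and their witnesses are exactly the copies of $H$.

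Guruswami and Sandeep [10] also study the following problem for $2\le r<k$. Given a $k$-uniform hypergraph, choose the fewest $r$-sets so that each hyperedge contains one. The case $r=k-1$ is their algorithmic hypergraph Turán problem.

**Corollary 14.** *Assuming UG, for all $2\le r<k$ it is NP-hard to approximate this problem within any constant below the integrality gap of its covering linear program.*

To see this, let $\mathcal Q$ be the union of all ways of writing the complete $r$-uniform hypergraph on $k$ vertices with one ordered atom per edge. It is prime by Proposition 3(a). Every instance of the covering problem gives a template for $\mathcal Q$. Every simple database gives an equivalent instance of the covering problem, whose hyperedges are the constant sets of its witnesses.

## 6 Discussion and Conclusions

For prime queries, the join structure gives no worst-case advantage over the hitting-set linear program, assuming UG and P ≠ NP. The ratio depends on the query, and self-joins can raise it substantially.

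**Other queries.** We do not classify all conjunctive queries, and some restriction in Theorem 11 is needed. Consider the union of $A(x,y)\wedge B(x,z)$, $B(x,y)\wedge C(x,z)$ and $A(x,y)\wedge C(x,z)$. Its gap is at least $4/3$. Yet a cardinality repair is found by keeping, for each $x$, the most frequent predicate. Mixed arities and repeated constants also lie outside the general theorem.

**Finding contingency sets.** The general upper bound estimates a number. We construct a contingency set attaining the optimal ratio only when the bounds of Theorem 12 agree.

**Evaluating the gap.** For directed cycles, general tournaments and Corollary 14, we identify the optimal ratio with an integrality gap but do not evaluate it. Doing so is now a purely extremal problem.

## References

1. M. Bodirsky, Ž. Semanišinová. The complexity of resilience for digraph queries. arXiv:2601.05346.
2. M. Bodirsky, Ž. Semanišinová, C. Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654.
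3. D. Conlon, J. Fox, Y. Zhao. A relative Szemerédi theorem. *GAFA*, 2015. arXiv:1305.5440.
4. I. Dinur, P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 2013.
5. I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 2005.
6. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
7. C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB*, 2015.
8. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
9. V. Guruswami, E. Lee. Inapproximability of $H$-transversal/packing. arXiv:1506.06302.
10. V. Guruswami, S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344.
11. P. Hell, J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.
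12. J. Hubička, J. Nešetřil. All those Ramsey classes. *Adv. Math.*, 2019.
13. S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
14. S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS*, 2008.
15. G. Kortsarz, M. Langberg, Z. Nutov. Approximating maximum subgraphs without short cycles. *SIAM J. Discrete Math.*, 2010.
16. M. Krivelevich. On a conjecture of Tuza about packing and covering of triangles. *Discrete Math.*, 1995.
17. A. Kumar, R. Manokaran, M. Tulsiani, N. Vishnoi. On LP-based approximability for strict CSPs. *SODA*, 2011.
18. L. Lovász. *On Minimax Theorems of Combinatorics*. Doctoral thesis, 1975.
19. N. Makhija, W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. arXiv:2212.08898.
20. A. Meliou, W. Gatterbauer, K. Moore, D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *PVLDB*, 2010.
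21. J. Nešetřil, V. Rödl. The partite construction and Ramsey set systems. *Discrete Math.*, 1989.
22. OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.
23. B. Salimi, L. Bertossi. From causes for database queries to repairs and model-based diagnosis and back. *ICDT*, 2015. arXiv:1412.4311.
24. R. Yuster. Dense graphs with a large triangle cover have a large triangle packing. *Combin. Probab. Comput.*, 2012.

## A Appendix: Proofs of Results

### Proof of Proposition 3

It suffices to show that every match lands in one piece.

For (a), let an amalgam be $M_1\cup M_2$, with set $S$ of common constants. A match $h$ properly colours $h^{-1}(S)$ with at most $r$ colours. The remaining variables are connected, so they all map to one side, say $M_1$. A tuple of $M_2$ whose constants lie in $S$ also belongs to $M_1$. Thus $h$ maps into $M_1$, and induction applies.

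For (b) and (c), we claim that every cycle of length at most $k$ in the underlying graph of an amalgam is a piece. A cycle contained in neither $M_1$ nor $M_2$ splits into two paths between the ends of the common tuple. Each path forms a cycle with that tuple on its own side. By induction, the original cycle has length at least $2k-2>k$. This proves the claim.

A closed walk of odd length $k$ contains a cycle. So does a closed directed walk of length $k$ in a simple instance. In both cases the cycle is a piece, and the match maps onto it. ∎

### Proof of Lemma 7

For $u:X^r\to\mathbb R$, let $\|u\|_\square$ be the maximum of $|\mathbb E\,u\,\psi_1\cdots\psi_r|$, where $\psi_i$ takes values in $[0,1]$ and ignores coordinate $i$. The maximum is attained by indicators. The support of a product of such indicators is a *cylinder intersection*.

We use weak regularity in the following form [3, Theorem 2.16]. Suppose $g\ge0$ and $\mathbb E[(g-1)1_S]\le\eta\le2^{-40r/\kappa^2}$ for all cylinder intersections $S$. Then there is $f:X^r\to[0,1]$ with $\|g-f\|_\square\le\kappa$. Moreover, $f$ is constant on the parts of a partition into at most $C=2^{20r/\kappa^2}$ cylinder intersections.

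Let $l=|\mathcal L|+1$, and put $I_c=l\cdot1[\lambda=c]$ for each mark $c$. There are at most $2^{r|X|^{r-1}}$ cylinder intersections. By Hoeffding's inequality and a union bound, a uniformly random marking satisfies $\|I_c-1\|_\square\le\eta$ for all $c$ with positive probability once $X$ is large. Fix such a marking.

Apply weak regularity to $g=I_a1_Z$. Since $\mathbb Eg=\mathbb EI_a\cdot|Z|/|\lambda^{-1}(a)|$, property (1) holds with error at most $\kappa+\eta$.

For a mark $c$ and a bit $j$, put $g_{c,j}(x)=I_c(x)\Pr[b(x)=j]$. This function is $g$ or $I_a-g$ when $c=a$, and is $I_cf^{(j)}$ otherwise. In all cases,
$$0\le g_{c,j}\le l,\qquad \|g_{c,j}-f^{(j)}\|_\square\le\kappa+C\eta.$$

Let $c_y$ be the mark of $y$, and consider $\mathbb E_\varphi\,\psi(\varphi)\prod_yg_{c_y,\beta_y}(\varphi y)$ over arbitrary maps $\varphi$. Replace the factors by $f^{(\beta_y)}$ one at a time. When treating $y$, fix $\varphi$ outside the $r$ entries of $y$. Every other factor, including every factor of $\psi$, then ignores one of these entries. With $P=K^r$, the total error is therefore at most $Pl^P(\kappa+C\eta)$.

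The same argument gives $|\mathbb E_\varphi\prod_yI_{c_y}(\varphi y)-1|\le Pl^P\eta$. Maps that are not injective on some $Y_i$ contribute at most $l^PrK^2/|X|$ to either expectation. After discarding them, the quotient of the two expectations is the average over embeddings in (2). Choosing $\kappa$ small, then $\eta$ small, then $X$ large proves the lemma. ∎

### Proof of Lemma 8

Put $\varepsilon'=\varepsilon/(2s+2)$ and take $N_0\ge1/\varepsilon'$. Let $P_i$ be the number of positions of all scopes in $B_{i-1}$. At stage $i$, take a host with accuracy $\varepsilon'2^{-P_i}$, where $K$ is the number of constants of $B_{i-1}$. Then take $N_i\ge|X|^r/\varepsilon'^2$.

**The decoder.** Choose a uniform attached copy of $B_{s-1}$ in $B_s$, then a uniform copy of $B_{s-2}$ in it, and so on down to $B_0$.

Let $a$ have scope $e_i$. The reference constants of the chosen $B_0$ determine a position $x_i$ in the host of the chosen $B_i$. Its mark is $\bot$, because copies are induced. Given $Z\subseteq B_s[a]$, restrict $Z$ to this host and take the function $f$ of Lemma 7. Set $\Phi_a(Z)=1$ if $\xi_a<f(x_i)$, where the $\xi_a$ are independent and uniform in $[0,1]$.

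**Property (b).** Fix the copy indices at all stages except $i$. Then $x_i$ is the image of a fixed position under a uniform embedding. Sum Lemma 7(2) over the vectors $\beta$ that are $1$ at this position, and apply (1). This bounds $\Pr[\Phi_a(Z)=1]$ by $2\varepsilon'$ plus the density of $Z$ among the $a$-tuples of the host. The hosts of the copies of $B_i$ partition $B_s[a]$ into equal parts, so averaging gives (b).

**Property (c).** Fix a pattern $p$. For each scope $e_i$, fix a label $a_i$, choosing the label used by $p$ if there is one. A *table* on $B_i$ assigns a bit to every position of scopes $e_{i+1},\dots,e_s$.

For a table $T$ on $B_0$, set $V_0(T)=1$ if both of the following hold, and $V_0(T)=0$ otherwise:

- each of the $N_0$ copies of $p$ has an atom whose position has bit $1$;
- the reference positions of all scopes used by $p$ have bit $0$.

For a table on $B_i$, define
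$$V_i(T)=\max_Z\ \mathbb E_{C}\,\mathbb E_b\ V_{i-1}(T|_C,b|_C).$$
Here $Z$ ranges over sets of $a_i$-tuples of the host, $b$ is the random marking by bits from Lemma 7, and $C$ is a uniform attached copy.

Sets as in (c) prescribe one choice of $Z$ in each host, where we take $Z=\emptyset$ for unused scopes. Under these choices the first condition always holds, and the reference bits are distributed as the decoder's outputs. The probability in (c) is thus at most $V_s$.

A *seeded law* for tables is given by a finite probability space for each sort and a $[0,1]$-valued function for each relevant scope. Every constant draws an independent seed from the space of its sort. Given the seeds, positions get independent bits, with means obtained by applying the functions to their seeds. We claim that every seeded law satisfies
$$\mathbb E\,V_i(T)\le(2i+1)\varepsilon'. \tag{A1}$$

For $i=0$, let $\theta$ be the probability that all atoms of one copy of $p$ get bit $0$. The variables of $p$ have distinct sorts, so the reference positions are all $0$ with the same probability. By independence, $\mathbb EV_0=\theta(1-\theta)^{N_0}\le\varepsilon'$.

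For $i>0$, condition on the seeds of the host constants. The restrictions $T|_C$ are now independent, since each of their positions contains a fresh constant. There are at least $N_i$ copies and at most $2^{|X|^r}$ choices of $Z$. By Hoeffding's bound, exchanging the maximum with the conditional expectation costs at most $\sqrt{|X|^r/N_i}\le\varepsilon'$.

Now fix $Z$, and consider a copy attached by a uniform embedding $\varphi$. Fix also the seeds of its fresh constants. The probability of a given table $T|_C$ is a product over positions. Each factor ignores a sort of $e_i$, because $e_i\not\subseteq e_j$ for $j>i$. This product is therefore an admissible $\psi(\varphi)$ in Lemma 7.

Sum that lemma over the at most $2^{P_i}$ joint values of $(T|_C,b|_C)$. At a further cost of $\varepsilon'$, we may take $\varphi$ to be an arbitrary uniform map and draw all bits of scope $e_i$ independently with means $f(\varphi y)$.

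With the fresh seeds random again, this is a seeded law on $B_{i-1}$. Sorts in $e_i$ have seed space $X$. The function for $e_i$ is $f$, and the other functions are the old ones composed with the fixed host seeds. The induction hypothesis gives (A1). Taking $i=s$ proves (c). ∎

### Proof of Theorem 6

Let $q$ be the largest number of variables in a disjunct. Apply Lemma 8 to the given blueprint to obtain $G^1$. For $2\le j\le q$, form a new blueprint:

- its sorts are the constants of $G^{j-1}$;
- its labels are the tuples of $G^{j-1}$;
- its patterns are the occurrences of original patterns in $G^{j-1}$.

Lemma 8 gives $G^j$, and the new sorts define a homomorphism $\mathrm{pr}:G^j\to G^{j-1}$. Pull the original sorts and labels back along $\mathrm{pr}$. We take $G=G^q$.

**Properties (b) and (c).** Compose the decoders, using independent randomness in each round. Obtain $\nu_a$ by repeatedly dividing the mass of a tuple equally among its preimages.

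Suppose a set meets all occurrences of an original pattern in $G^j$. By a union bound, its decoded set meets all occurrences of that pattern in $G^{j-1}$, except with probability at most the accuracy of round $j$ times the number of its patterns. Choose the accuracies successively so that each round adds at most $\varepsilon/q$ to either error.

**Property (a).** From now on, sorts and labels mean the original ones. A *chart* of a set $K$ of constants is a homomorphism from the subinstance induced by $K$ to an amalgam of patterns. It must be defined on all of $K$, and both the homomorphism and the gluings must preserve sorts and labels. We claim that every set of at most $j$ constants of $G^j$ has a chart.

A set inducing no tuple has a chart, and so does the constant set of one tuple, because all sorts and labels appear in patterns. This covers $j=1$.

Let $j>1$. If $\mathrm{pr}$ is not injective on $K$, compose it with a chart of $\mathrm{pr}(K)$. So suppose it is injective. Let $i$ be least such that $K$ lies in a copy of the stage $B_i$ of round $j$. This copy is induced.

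If $i=0$, it is a disjoint union of patterns and isolated constants, so $K$ has a chart. If $i>0$ and $K$ lies in the host, injectivity puts $K$ inside one position, and again it has a chart.

Otherwise $K$ contains a fresh constant of an attached copy $C$. Let $K_1=K\cap C$, and let $K_2$ be $K$ without the fresh constants of $C$. Both are proper subsets of $K$, and every tuple induced by $K$ lies in one of them. By induction, $\mathrm{pr}(K_1)$ and $\mathrm{pr}(K_2)$ have charts, into disjoint amalgams.

The set $S=K_1\cap K_2$ lies in the host, so it projects injectively into a single tuple $g$ of $G^{j-1}$. Its constants have distinct sorts, and hence both charts are injective on $\mathrm{pr}(S)$. Identify the two images of $\mathrm{pr}(S)$. If $|S|<r$, this gluing is allowed. If $|S|=r$, both charts are defined on $g$, so we are gluing along a common tuple. We obtain a chart of $K$, which proves the claim.

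Finally, compose any match in $G^q$ with a chart of its constants. By primality, the composite is an isomorphism onto a piece. That piece is a pattern, and the chart preserves sorts and labels. This proves (a). ∎

### Proof of Lemma 9

Write $\bar d$ for the image in $G$ of a constant $d$ of $D$. For $k\in\prod_g[N_g]$, define
$$\iota_k(d)=\big(d,(k_g)_{g\,:\,\bar d\notin g}\big),\qquad D'=\bigcup_k\iota_k(D).$$
Since $G$ is simple, the image of a tuple over $g$ records exactly the coordinates $k_{g'}$ with $g'\ne g$. The tuple thus has $MW(g)$ copies. Forgetting the new coordinates is a homomorphism to $D$, and $D'$ is simple.

A hitting set of $D$ lifts to a hitting set of $D'$ whose size is $M$ times its weight. Conversely, let $Z$ meet all witnesses of $D'$. Every $\iota_k^{-1}(Z)$ meets all witnesses of $D$, and for uniform $k$ its expected weight is $|Z|/M$. ∎

### A lemma on set families

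Let $\mu_p$ be the distribution on subsets of a finite set $\Lambda$ that includes each element independently with probability $p$.

**Lemma 15.** *For $m\ge1$ and $\eta,\delta>0$ there are positive integers $k_1,k_2$, independent of $\Lambda$, with the following property. Let $3\eta\le p\le1-3\eta$, and let $\mathcal K\subseteq2^\Lambda$ be closed under subsets, with $\mu_{p+2\eta}(\mathcal K)\ge\delta$. Then there are $J\subseteq J^+\subseteq\Lambda$, of sizes at most $k_1$ and $k_2$, such that*
$$\Pr_{S\sim\mu_p}[(S\cup B)\setminus J\notin\mathcal K]\le\frac1{2m}$$
*whenever $B\cap J^+=\emptyset$ and $|B|\le mk_1$.*

*Proof.* By the Russo–Margulis formula and the mean value theorem, $\mathcal K$ has total influence at most $1/\eta$ at some bias $p'\in[p+\eta,p+2\eta]$. Friedgut's theorem [8], in the biased form used in [5], then gives the following. For every $\kappa>0$, the family $\mathcal K$ is $\kappa$-close under $\mu_{p'}$ to a family depending on a set $J$ of at most $k_1(\eta,\kappa)$ coordinates.

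That family has measure at least $\delta-\kappa$. Hence, for some setting of $J$, the conditional probability of lying outside $\mathcal K$ is at most $\kappa/(\delta-\kappa)$. Choose $\kappa$ to make this at most $1/(8m)$. Since $\mathcal K$ is closed under subsets,
$$\Pr_{S\sim\mu_{p''}}[S\setminus J\notin\mathcal K]\le\frac1{8m}\qquad\text{for all }p''\le p+\eta. \tag{A2}$$

Call a set of size at most $mk_1$ *blocking* if it violates the inequality of the lemma. By (A2), the empty set is not blocking. Choose $s$ with $(1-\eta^{mk_1})^s\le1/2$.

If there were $s$ disjoint blocking sets, an independent $S'\sim\mu_\eta$ would contain one with probability at least $1/2$. Then $(S\cup S')\setminus J$ would lie outside $\mathcal K$ with probability at least $1/(4m)$, contradicting (A2). So we may take $J^+$ to be the union of $J$ and a maximal disjoint family of blocking sets. ∎

### Proof of Theorem 10

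**Parameters.** Let $m$ and $q$ bound the numbers of atoms and variables in a disjunct. Let $N$ be the number of constants of $D_0$, and put $w_0=\sum_tw(t)$. Given $0<c<\mathrm{opt}/\mathrm{frac}$, choose positive rationals $\delta,\eta<1/6$ with
$$(1-3\delta)\,\mathrm{opt}>c\,(\mathrm{frac}+6\eta w_0). \tag{A3}$$
Put $p_t=(1-6\eta)\omega(t)+3\eta$. Every disjunct has at least two atoms, so $\sum_Ap_{h(A)}\ge1$ for all $h\in\mathcal M$.

Take $k_1,k_2$ from Lemma 15, and set
$$\delta_1=(\delta/|\mathcal M|)^{q^N},\qquad\delta_2=\delta_1/(2k_2^m),\qquad\delta_3=\delta_2^{2m}.$$
Choose $n$ with $q^22^{-n}\le\delta_1/4$ and $(1-4^{-r})^n\le\delta_3/2$. Choose $0<\zeta<\min\{\eta/n,\delta_3/(2n)\}$. None of these constants depends on $R$. Take a unique game with alphabet $[R]$, and put $\Lambda=[R]^n$.

**The blueprint.** Sorts are pairs $(d,z)$, where $d$ is a constant of $D_0$ and $z\in\{0,1\}^n$. A pattern is specified by:

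- a match $h:F\to D_0$ in $\mathcal M$;
- distinct strings $z_x$, and arbitrary permutations $\sigma_x$ of $\Lambda$, for the variables $x$;
- sets $S_A\subseteq\Lambda$ for the atoms $A$, with $\bigcup_A\sigma_A^{-1}(S_A)=\Lambda$. Here $\sigma_A$ is the permutation of the first variable of $A$.

The variable $x$ gets sort $(h(x),z_x)$. An atom $A$ with variables $x_1,\dots,x_r$ gets label
$$\big(h(A),\ (z_{x_i})_i,\ (\sigma_{x_i}\sigma_{x_1}^{-1})_i,\ S_A\big).$$
Keep only the sorts and labels that appear in patterns. Apply Theorem 6 with $\varepsilon$ so small that $\varepsilon w_0\le\delta\,\mathrm{opt}$ and $\varepsilon$ times the number of patterns is at most $\delta_1/4$. The resulting $G$ depends on $R$, but not otherwise on the game.

**The database.** For $\bar e\in E^n$ and $z\in\{0,1\}^n$, the *view* $\bar e[z]$ lists the $U$-end of $e_j$ when $z_j=0$ and its $V$-end when $z_j=1$. Let $\sigma_{\bar e,z}$ be the permutation of $\Lambda$ that applies $\pi_{e_j}$ in the coordinates with $z_j=1$.

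A *view tuple* is an object $\tau=(t;\bar e[z_1],\dots,\bar e[z_r])$ with $t\in D_0$. It determines the strings $z_i$. Since the game graph is simple, it also determines the permutations $\sigma_{\bar e,z_i}\sigma_{\bar e,z_1}^{-1}$. Let $P(\tau)$ be the probability of obtaining its views from uniform $\bar e,z_1,\dots,z_r$. By biregularity, $P(\tau)$ is $2^{-rn}$ times a product of $n$ factors from $\{1/|U|,1/|V|,1/|E|\}$, and it depends only on the strings $z_i$.

A *node* is a pair $(\tau,S)$ with $S\subseteq\Lambda$. Its weight is $w(t)P(\tau)\mu_{p_t+2\eta}(S)$. Its label $a$ consists of $t$, the strings, the permutations above, and $S$.

For each node whose label $a$ is in the blueprint, and each $g\in G[a]$, put one tuple into $D$. It has the predicate of $g$, and its $i$-th constant pairs the $i$-th view of $\tau$ with the $i$-th constant of $g$. Its weight is the node's weight times $\nu_a(g)$.

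The instance $D$ is simple, has polynomial size, and projects to $G$. The weight of a tuple depends only on $g$, and the reciprocal weights are proportional to polynomially bounded integers. Lemma 9 therefore gives an unweighted instance $D'$ in polynomial time. All its matches are injective, by Theorem 6(a). It remains to bound the least weight of a hitting set of $D$.

**Games of value at least $1-\zeta$.** Extend an optimal assignment $L$ to views coordinatewise. Call $\tau=(t;\bar u_1,\dots,\bar u_r)$ *consistent* if its $i$-th permutation sends $L(\bar u_1)$ to $L(\bar u_i)$ for every $i$. A random $\tau$ is inconsistent with probability at most $n\zeta\le\eta$.

Delete all tuples of the nodes $(\tau,S)$ for which $\tau$ is inconsistent or $L(\bar u_1)\in S$. The deleted weight is at most $\mathrm{frac}+6\eta w_0$.

Any match in $D$ projects to an occurrence of a pattern, with permutations $\sigma_x$. Let $\bar u_x$ be the view it assigns to $x$. If one of its view tuples is inconsistent, the match is hit. Otherwise $\sigma_x^{-1}L(\bar u_x)$ is constant within each atom. By connectedness it has one value $\ell$ for all variables. Some atom $A$ has $\sigma_A(\ell)\in S_A$, and its tuple was deleted. So the deleted set meets every witness.

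**Games of value at most $\zeta$.** Suppose that a set $Z$ of weight at most $(1-3\delta)\mathrm{opt}$ meets all witnesses of $D$. We derive a contradiction in four steps.

*Step 1: decoding tuples into nodes.* For a node with label $a$ in the blueprint, its tuples in $Z$ correspond to a subset of $G[a]$. Put the node into a random set $Y$ if $\Phi_a$ is $1$ on this subset. Use the same draw of the functions $\Phi_a$ for all nodes. By Theorem 6(b), the expected weight of $Y$ is at most $(1-2\delta)\mathrm{opt}$.

A pattern *fits* $\bar e$ if it can be specified with $\sigma_x=\sigma_{\bar e,z_x}$. Its atoms then determine nodes $(\tau_A,S_A)$. Each of its occurrences $o$ in $G$ lifts to the match $x\mapsto(\bar e[z_x],o(x))$ in $D$, which $Z$ meets. By Theorem 6(c), $Y$ contains one of these nodes except with probability $\varepsilon$.

Call $\bar e$ *good* if $Y$ contains a node of every fitting pattern. Each $\bar e$ is good with probability at least $1-\delta_1/4$.

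*Step 2: finding a surviving match.* Let $\mathcal K_\tau$ be the closure under subsets of $\{S:(\tau,S)\notin Y\}$. Call $\tau$ *alive* if $\mu_{p_t+2\eta}(\mathcal K_\tau)\ge\delta$.

Draw $\bar e$ and an independent string $z_d$ for each constant $d$ of $D_0$. This gives a view tuple for every $t\in D_0$. The expected $w$-weight of the tuples whose view tuples are not alive is at most
$$\frac{1-2\delta}{1-\delta}\,\mathrm{opt}\le(1-\delta)\,\mathrm{opt}.$$
So with probability at least $\delta$, these tuples miss a match of $\mathcal M$. Hence, for some fixed $h:F\to D_0$ in $\mathcal M$, all view tuples of $h$ are alive with probability at least $\delta/|\mathcal M|$.

The match $h$ may identify variables. To separate them, fix $Y$ and $\bar e$, and draw $q$ independent strings for each constant. Apply Jensen's inequality once per constant. An event of probability $\theta$ then holds for all $q^N$ selections of one string per constant with probability at least $\theta^{q^N}$.

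Assign different draws to variables with the same image under $h$. Since $D_0$ is loop-free, the draws used by any one atom extend to a selection. Now average over $Y$ and $\bar e$, using Jensen's inequality again. With *independent* strings $z_x$ for the variables, all $\tau_A$ are alive with probability at least $\delta_1$.

With probability at least $\delta_1/2$, moreover, $\bar e$ is good and the $z_x$ are distinct. Call this joint event $\mathcal E$.

*Step 3: finding a common element.* For each alive $\tau$, choose $J_\tau\subseteq J_\tau^+$ by Lemma 15 with $p=p_t$. Let $\mathcal K_A,J_A,J_A^+$ be the images of $\mathcal K_{\tau_A},J_{\tau_A},J_{\tau_A}^+$ under $\sigma_A^{-1}$. We claim that $\bigcap_AJ_A^+\ne\emptyset$ on $\mathcal E$.

Otherwise, partition $\bigcup_AJ_A$ into sets $B_A$ with $B_A\cap J_A^+=\emptyset$. Since $\sum_Ap_{h(A)}\ge1$, there are coupled sets $T_A\sim\mu_{p_{h(A)}}$ whose union is always $\Lambda$. To obtain them, cover a circle of length one by arcs of lengths $p_{h(A)}$, and draw an independent point for each element of $\Lambda$.

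The sets $(T_A\cup B_A)\setminus J_A$ still cover $\Lambda$. By Lemma 15, with probability at least $1/2$ each belongs to its family $\mathcal K_A$. Passing to supersets gives a fitting pattern with no node in $Y$. This contradicts goodness and proves the claim.

Choose $\ell_\tau$ uniformly from $J_\tau^+$, independently for each $\tau$, and arbitrarily if this set is empty or undefined. On $\mathcal E$, the $\tau_A$ are distinct. So the elements $\sigma_A^{-1}(\ell_{\tau_A})$ all coincide with probability at least $\delta_2$. Fix $Y$ and the $\ell_\tau$ so that this bound still holds.

*Step 4: recovering an assignment.* Let $F$ have $k+1$ atoms. By condition (i) of primality, each variable occurs in at most $k$ of them. Finner's inequality [6] states that, for events on a product space in which each coordinate is used by at most $k$ events, the probability of their intersection is at most the product of the $k$-th roots of their probabilities.

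Fix $\bar e$ and an atom $A_1$. Let $\beta$ be the conditional probability of coincidence, and put $\theta_{A,\ell}=\Pr[\sigma_A^{-1}(\ell_{\tau_A})=\ell]$. Finner's and Hölder's inequalities give
$$\beta\le\sum_\ell\prod_A\theta_{A,\ell}^{1/k}\le\max_\ell\theta_{A_1,\ell}^{1/k}.$$
Draw two independent lists $(z_i)_{i\le r}$ and $(z'_i)_{i\le r}$ of strings for $A_1$, giving view tuples $\tau$ and $\tau'$. With probability at least $\beta^{2k}$,
$$\sigma_{\bar e,z_1}^{-1}(\ell_\tau)=\sigma_{\bar e,z'_1}^{-1}(\ell_{\tau'}). \tag{A4}$$
Averaged over $\bar e$, this probability is at least $\delta_3$.

Call a coordinate $j$ *special* if all $z_i$ are $0$ there and all $z'_i$ are $1$. No coordinate is special with probability at most $\delta_3/2$. Hence, for some $j$, equation (A4) holds and $j$ is special with probability at least $\delta_3/(2n)$. Fix the strings and all edges other than $e_j=(u,v)$ so that this bound persists.

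Now $\tau$ depends only on $u$, and $\tau'$ only on $v$. Assign to $u$ the $j$-th coordinate of $\ell_\tau$, and to $v$ that of $\ell_{\tau'}$. By (A4), this satisfies at least a $\delta_3/(2n)>\zeta$ fraction of the edges, a contradiction.

The two cases and (A3) prove the hardness statement.

**The integrality gap.** Games of value at most $\zeta$ exist unconditionally, for example with random permutations of a large alphabet on a large complete bipartite graph. For such a game, $\mathrm{res}(D')>M(1-3\delta)\mathrm{opt}$.

Give every tuple of $D'$ over $t\in D_0$ the value $\omega(t)$. By Theorem 6(a), this is a feasible fractional solution, and its total is at most $M\,\mathrm{frac}$. Thus $\gamma(\mathcal Q)>c$ for every $c<\mathrm{opt}/\mathrm{frac}$. ∎

### Proof of Theorem 12

**Lower bound.** Put $d=\mathrm{dicut}(\mathcal Q)$. Let $D_0$ contain all loop-free tuples on $A\cup B$, where $A$ and $B$ are disjoint sets of size $N$. Tuples from $A$ to $B$ get weight $1$ and $\omega=1/d$. All others get weight $N^2$ and $\omega=0$.

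Fix a disjunct with a directed cut of size $d$. Let $\mathcal M$ consist of the injective matches that send its source side into $A$ and its other side into $B$. This is a template with $\mathrm{frac}=N^2/d$.

A hitting set of weight below $N^2$ contains only tuples from $A$ to $B$. The remaining such tuples contain no $K_{q,q}$, where $q$ is the number of variables of the disjunct. By the Kővári–Sós–Turán theorem, there are $o(N^2)$ of them. Hence $\mathrm{opt}/\mathrm{frac}\to d$, and Theorem 10 gives $\gamma(\mathcal Q)\ge d$.

**Upper bound.** We use the bipartition idea of [15, 16, 24] in threshold form. Put $b=\mathrm{maxcut}(\mathcal Q)$, and let $\omega$ be an optimal fractional solution. A loop is a witness by itself, so loops are deleted first, at no loss.

Colour the constants randomly with two colours, and draw $s$ uniformly from $(0,1/2)$. Give monochromatic tuples the threshold $s/b$ and the others the threshold $(1-s)/b$. Delete $t$ when $\omega(t)$ reaches its threshold. Each threshold is uniform on $(0,1/b)$, so $t$ is deleted with probability at most $b\,\omega(t)$. No exogenous tuple is deleted.

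Consider a match of a disjunct with $k$ atoms, of which $j$ are mapped to bichromatic tuples. Then $j\le b$. Also $k\le2b$, since some cut contains half the atoms. The thresholds, summed over the atoms, total
$$\frac{j(1-2s)+ks}{b}\le1.$$
The values of $\omega$ total at least $1$, so some tuple of the match is deleted.

Pairwise independent colours suffice, and only polynomially many ranges of $s$ give different outcomes. The rounding can therefore be derandomized. Applying it to the instances $D_W$ of Proposition 1 gives the contingency sets. ∎
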